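# One Tangent Plane: A Short Proof of Player Domination in Multi-Target Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training against several attacks can end up responding to only one of them. Wang et al. (CVPR 2023) call this *player domination*. Their main theorem says that, for a soft SVM trained with MAX or MSD, the $\ell_\infty$-adversary wins every round. Its proof rests on a ratio of Gaussian integrals whose monotonicity is checked by simulation. We give a short, self-contained proof that uses one tangent plane of the hinge risk instead. We also show that the published statement needs an upper bound on the budget $\epsilon_\infty$. Our basic argument covers $\epsilon_\infty\le1$, and moving the point of tangency extends it to $\epsilon_\infty\le 1+1/\sqrt2$. For every larger budget the statement has counterexamples. All other hypotheses and constants are unchanged.

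## 1. Introduction

A classifier trained against one kind of perturbation often remains vulnerable to others. Multi-target adversarial training therefore runs several adversaries at once, usually for the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms. MAX [6] and MSD [4] combine them by following whichever attack does the most damage.

However, the most damaging attack may always be the same one. Wang et al. [8, Theorem 1] state that this happens for a soft SVM on the data model of Tsipras et al. [7], and they deduce that training oscillates. The difficulty is to show that every iterate keeps enough weight on the non-robust features.

Their proof imports two lemmas from [7]. It then compares each iterate with the classifier that ignores the robust feature, treating odd and even rounds separately. This produces a ratio of Gaussian integrals, which is written with error functions and differentiated. The sign of the derivative is obtained by numerical simulation, and a final evaluation gives $0.9775$ where $0.977$ is required.

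In this paper, we compare the iterate with the classifier that divides its weight *equally* between the two kinds of features. The tangent plane of the hinge risk at that point is determined by two conditional means. Crude tail bounds put one below $0.1$ and the other, suitably scaled, above $0.2$, and this gap is enough. No risk has to be evaluated. One lemma treats the initialization and all later rounds, whatever the sign of the robust weight.

The theorem of [8] cannot be proved exactly as printed, because it allows arbitrarily large $\epsilon_\infty$ and is then false. The argument above proves it for $\epsilon_\infty\le1$, which is the whole range where the adversary cannot reverse the robust feature. One further calculation reaches $\epsilon_\infty\le1+1/\sqrt2$, and we show that this bound is sharp.

## 2. Related work

**Adversarial Training.** The data model is due to Tsipras et al. [7], as is the reduction of the SVM to two dimensions, which we reprove in Lemma 5. Balcan et al. [1] show that alternating best responses reverse the weights of non-robust features. They obtain non-convergence for a regularized SVM with a single adversary when the dimension and the regularization are large. Our induction uses the same reversal mechanism. The subgradient inequality and the Gaussian bounds that we use are classical; Lemma 6(ii) is a form of Birnbaum's inequality [2].

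**Multi-target Adversarial Training.** MAX was introduced by Tramèr and Boneh [6] and MSD by Maini et al. [4]. Croce and Hein [3] observed on CIFAR-10 that both select the $\ell_\infty$ attack most often. The closest work is [8], which contains the only earlier argument for the domination theorem that we know of. We keep its observation that domination follows from a lower bound on $\|\mathbf w\|_1$. Our contribution is the proof of that bound and the budget range in which it holds.

## 3. Preliminaries

### 3.1. Problem formulation

The label $y$ is uniform on $\{-1,+1\}$. Given $y$, the coordinates of $\mathbf x\in\mathbb R^{d+1}$ are independent, with

$$
\xi:=yx_1=\begin{cases}+1&\text{w.p. }p,\\-1&\text{w.p. }1-p,\end{cases}
\qquad yx_2,\dots,yx_{d+1}\sim\mathcal N(\mu,1),
$$

where $p\in[1/2,1]$ and $\mu>0$. We call $x_1$ the robust feature and the others non-robust. The loss of a unit vector $\mathbf w$ under a perturbation $\boldsymbol\delta$ is

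$$
\ell(\mathbf w,\boldsymbol\delta)=\big(1-y\,\mathbf w^\top(\mathbf x+\boldsymbol\delta)\big)_+ .
$$

Throughout, $h=1/\sqrt2$ and $\operatorname{sign}(0)=0$.

### 3.2. Cooperative bargaining game

The players are three adversaries with budgets $\epsilon_1,\epsilon_2,\epsilon_\infty$. In each round they agree on a probability vector $\boldsymbol\gamma^t=(\gamma_1^t,\gamma_2^t,\gamma^t_\infty)$. The training procedure of [8] is as follows, where any minimizer may be chosen.

0. Let $\mathbf w^0$ minimize $\mathbb E\,\ell(\mathbf w,\mathbf 0)$ subject to $\|\mathbf w\|_2=1$.
1. In round $t\ge 0$, the players propose
$$
\boldsymbol\delta_\infty^t=-y\epsilon_\infty\operatorname{sign}(\mathbf w^t),\qquad
\boldsymbol\delta_1^t=-\frac{y\epsilon_1\mathbf w^t}{\|\mathbf w^t\|_1},\qquad
\boldsymbol\delta_2^t=-y\epsilon_2\mathbf w^t .
$$
2. Let $\mathbf w^{t+1}$ minimize $\sum_q\gamma_q^t\,\mathbb E\,\ell(\mathbf w,\boldsymbol\delta_q^t)$ subject to $\|\mathbf w\|_2=1$, and return to Step 1.

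MAX and MSD differ only in their inner search for a perturbation, which Step 1 replaces by closed forms. Both therefore put all of $\boldsymbol\gamma^t$ on a player whose proposal gives $\mathbf w^t$ the largest expected loss.

## 4. Convergence analysis

We first state the domination theorem and its sharpness, and then turn to non-convergence. The lemmas are in Appendix A and all proofs are in Appendix B.

### 4.1. Domination on the SVM model

**Theorem 1.** *Let $\mu\ge4/\sqrt d$, $p\le0.977$, $2\mu\le\epsilon_\infty\le1+1/\sqrt2$, $\epsilon_\infty\ge\frac2d\epsilon_1$ and $\epsilon_\infty\ge\sqrt{2/d}\,\epsilon_2$. Under MAX or MSD, for every $t\ge0$ and every sample $(\mathbf x,y)$,*

$$
\ell(\mathbf w^t,\boldsymbol\delta^t_\infty)\ \ge\ \max\{\ell(\mathbf w^t,\boldsymbol\delta^t_1),\ \ell(\mathbf w^t,\boldsymbol\delta^t_2)\},
$$

*and $\boldsymbol\gamma^t=(0,0,1)$. Moreover, $\operatorname{sign}(w_i^t)=(-1)^t$ for all $i\ge2$, and $\|\mathbf w^{t+1}-\mathbf w^t\|_2>1$.*

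The upper bound on $\epsilon_\infty$ is the only hypothesis absent from [8, Theorem 1]. It cannot be relaxed.

**Theorem 2.** *Fix $\epsilon_\infty>1+1/\sqrt2$ and $p\in(1/2,0.977]$. Put $\mu=\epsilon_\infty/2$, $\epsilon_1=d\epsilon_\infty/2$ and $\epsilon_2=\sqrt{d/2}\,\epsilon_\infty$. For all large $d$, the other hypotheses of Theorem 1 hold, but in round $1$ the $\ell_\infty$-player causes a strictly smaller expected loss than either other player. If $\epsilon_\infty\ge2$, every $d\ge16$ works.*

**Remark 1.** For example, take $d=16$, $\mu=1$, $p=0.95$ and $(\epsilon_1,\epsilon_2,\epsilon_\infty)=(16,4\sqrt2,2)$. Then $\mathbf w^1=(-1,0,\dots,0)$, and player $q$ causes the loss $1+\xi+\epsilon_q$. The argument in [8] misses this case because it perturbs $x_1$ as though $w_1^t$ were always positive. That is impossible once $\epsilon_\infty\ge1$.

**Remark 2.** The proposal $\boldsymbol\delta_1^t$ is the one specified in [8]. It is not in general the worst case in the $\ell_1$ ball, which lowers the margin by $\epsilon_1\|\mathbf w^t\|_\infty\le\epsilon_1$. For that stronger attack, the same proof works if $\epsilon_\infty\ge\sqrt{2/d}\,\epsilon_1$.

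### 4.2. A dominant player rules out convergence

**Definition 3** ([8]). Player $q$ *dominates* if $\gamma_q^t=1$ for all $t$.

Theorem 1 already gives non-convergence under its own hypotheses. We also recover the non-convergence asserted in [8, Theorem 3], with no upper bound on $\epsilon_\infty$ and no further condition on $p$ or $d$.

**Theorem 4.** *If $\epsilon_\infty>\mu$ and the $\ell_\infty$-player dominates, then $w_i^tw_i^{t+1}\le0$ for all $t\ge 0$ and $i\ge2$, and the sequence $(\mathbf w^t)$ does not converge.*

The inequality is weak because weights can vanish in this generality. For instance, $\mathbf w^0=(1,0,\dots,0)$ when $p=1$.

## 5. Conclusion

We derived player domination on the SVM model from the Cauchy–Schwarz inequality, one tangent plane and two elementary Gaussian bounds. The same method shows that the theorem holds up to $\epsilon_\infty=1+1/\sqrt2$. Beyond that budget the learner can rely on the reversed robust feature, and another player can win.

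## A. Additional Lemmas

Every minimization that we need has the form

$$
\mathrm P(c,m):\qquad \min_{\|\mathbf w\|_2=1}\ \mathbb E\,(1-\mathbf w^\top\mathbf z)_+ ,
$$

where $z_1=\xi+c$ and $z_2,\dots,z_{d+1}\sim\mathcal N(m,1)$ are independent. For a minimizer $\mathbf w$, write

$$
a=|w_1|,\qquad b=\sqrt{1-a^2},\qquad M=|m|\sqrt d .
$$

**Lemma 5.** *If $m\ne0$, then $w_2=\dots=w_{d+1}=\operatorname{sign}(m)\,b/\sqrt d$. In particular, $\|\mathbf w\|_1=a+b\sqrt d$.*

**Lemma 6.** *Let $Z\sim\mathcal N(0,1)$ and $r,k,\eta\ge0$.*

*(i) $\Pr[Z>r+2k]\le e^{-2k(r+k)}\Pr[Z>r]$.*

*(ii) If $\eta(r+\eta)\ge1$, then $\mathbb E[Z-r\mid Z>r]\le\eta$.*

**Lemma 7.** *If $p\le0.977$, $M\ge4$ and $|c|\le1$, then $b\ge h$ and $\|\mathbf w\|_1>\sqrt{d/2}$.*

These three lemmas prove Theorem 1 for $\epsilon_\infty\le1$. The next one is needed only for larger budgets.

**Lemma 8.** *If $p\le0.977$, $M\ge4$ and $1<|c|\le\min\{1+h,\,2|m|\}$, then $b>1/2$ and $\|\mathbf w\|_1>\sqrt{d/2}$.*

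## B. Proofs

### B.1. Proof of Theorem 1

We show by induction that $\mathbf w^t$ solves some $\mathrm P(c_t,m_t)$ with

$$
(-1)^tm_t\ge\mu,\qquad |c_t|\le\min\{\epsilon_\infty,\,2|m_t|\}. \tag{1}
$$

For $t=0$, take $(c_0,m_0)=(0,\mu)$.

Assume (1). By Lemmas 5 and 7 (or Lemma 8 if $|c_t|>1$), the non-robust weights of $\mathbf w^t$ have sign $(-1)^t$ and Euclidean norm above $1/2$, and $\|\mathbf w^t\|_1>\sqrt{d/2}$. The proposals $\boldsymbol\delta^t_\infty,\boldsymbol\delta^t_1,\boldsymbol\delta^t_2$ lower the margin $y\,\mathbf x^\top\mathbf w^t$ of every sample by

$$
\epsilon_\infty\|\mathbf w^t\|_1,\qquad \epsilon_1/\|\mathbf w^t\|_1,\qquad \epsilon_2, \tag{2}
$$

respectively. The first number exceeds $\epsilon_\infty\sqrt{d/2}$, and the other two do not. This proves the loss inequality for every sample.

The margin has a nondegenerate Gaussian part, so the inequality is strict with positive probability. Hence $\boldsymbol\gamma^t=(0,0,1)$, and $\mathbf w^{t+1}$ solves $\mathrm P(c_{t+1},m_{t+1})$ with

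$$
c_{t+1}=-\epsilon_\infty\operatorname{sign}(w_1^t),\qquad m_{t+1}=\mu-(-1)^t\epsilon_\infty .
$$

Since $(-1)^{t+1}m_{t+1}\ge\epsilon_\infty-\mu\ge\epsilon_\infty/2\ge\mu$, condition (1) holds at $t+1$.

Finally, the non-robust parts of consecutive iterates point in opposite directions and each has norm above $1/2$. Thus $\|\mathbf w^{t+1}-\mathbf w^t\|_2>1$. ∎

### B.2. Proof of Lemma 5

There is nothing to prove if $b=0$. Otherwise, fix $w_1$. The sum $\sum_{i\ge2}w_iz_i$ is Gaussian with variance $b^2$ and mean $m\sum_{i\ge2}w_i$, and the risk is strictly decreasing in this mean. By Cauchy–Schwarz, the mean is largest exactly at the stated weights. ∎

### B.3. Proof of Lemma 6

Let $\varphi$ be the density of $Z$. For (i), integrate $\varphi(s+2k)=e^{-2k(s+k)}\varphi(s)$ over $s>r$.

For (ii), integration by parts gives $\mathbb E[(Z-r)Z\mid Z>r]=1$. By Jensen's inequality, $\rho=\mathbb E[Z-r\mid Z>r]$ satisfies $\rho(r+\rho)\le1$. Hence $\rho\le\eta$. ∎

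### B.4. Proof of Lemma 7

Choose $U=\pm z_1$ so that $w_1z_1=aU$. Then $U$ takes two values $u-1$ and $u+1$, where $|u|=|c|$. The ratio of their probabilities, in either order, is at most $0.977/0.023<e^4$. Let $V=M-Z$, with $Z\sim\mathcal N(0,1)$ independent of $U$. By Lemma 5, $(a,b)$ minimizes

$$
L(a',b')=\mathbb E\,(1-a'U-b'V)_+
$$

over unit vectors with $b'\ge0$. Fix a unit vector $(\alpha,\beta)$ with positive entries, and put

$$
S=\alpha U+\beta V,\qquad A=\{S<1\}.
$$

Steps 1 and 2 below hold for every $c$.

**Step 1: the tangent plane.** We claim that

$$
\mathbb E[S\mid A]>0\quad\text{and}\quad\mathbb E[U\mid A]\le\alpha\,\mathbb E[S\mid A]
\qquad\Longrightarrow\qquad a\le\alpha. \tag{3}
$$

Suppose that $a>\alpha$, so $b<\beta$. In the identity $aU+bV=\frac b\beta S+\big(a-\frac{\alpha b}\beta\big)U$, the coefficient of $U$ is then positive. The hypotheses of (3) give

$$
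\mathbb E[aU+bV\mid A]\le(a\alpha+b\beta)\,\mathbb E[S\mid A]<\mathbb E[S\mid A].
$$

Since $s_+\ge s\mathbf 1_A$ for every real $s$, we obtain

$$
L(a,b)\ge\mathbb E[(1-aU-bV)\mathbf 1_A]>\mathbb E[(1-S)\mathbf 1_A]=L(\alpha,\beta),
$$

contradicting minimality. (The first inequality is the usual subgradient inequality [5] for $L$ at $(\alpha,\beta)$.)

**Step 2: the two conditional means.** Put

$$
k=\frac\alpha\beta,\qquad r=M+\frac{\alpha(u-1)-1}{\beta}.
$$

Then $1-S=\beta(Z-r)$ when $U=u-1$, and $1-S=\beta(Z-r-2k)$ when $U=u+1$.

Suppose that $r,\eta\ge0$ and $\eta(r+\eta)\ge1$. Lemma 6(ii) applies at both thresholds $r$ and $r+2k$. By Lemma 6(i), the odds of $U=u+1$ given $A$ are at most $e^{4-2k(r+k)}$. A $\pm1$ variable whose odds of $+1$ are $e^{-2s}$ has mean $-\tanh s$. Therefore

$$
\mathbb E[S\mid A]\ge1-\beta\eta,\qquad
\mathbb E[U\mid A]\le u-\tanh\big(k(r+k)-2\big). \tag{4}
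$$

**Step 3: equal weights.** Let $|u|\le1$, and take $\alpha=\beta=h$ and $\eta=1$. Then $k=1$ and $r=M+u-1-\sqrt2>u+\frac32>0$. Since $\tanh$ is increasing with slope at most $1$, (4) gives

$$
\mathbb E[U\mid A]\le u-\tanh\big(u+\tfrac12\big)\le1-\tanh\tfrac32<0.1,
\qquad
\alpha\,\mathbb E[S\mid A]\ge h-\tfrac12>0.2 .
$$

By (3), $a\le h$, so $b\ge h$. Either $b>h$ or $a=b=h$, and in both cases $a+b\sqrt d>\sqrt{d/2}$. ∎

This completes the proof of Theorem 1 for $\epsilon_\infty\le1$.

### B.5. Proof of Lemma 8

Keep the notation of B.4. If $a\le h$, we conclude as before, so assume $a>h$. If $u<-1$, then $U<0$ always and $L(-a,b)<L(a,b)$, which is impossible. Hence $1<u\le1+h$. Put

$$
\Delta=1+h-u,\qquad\lambda=\frac u{3M}<\frac17,\qquad\alpha=h+\lambda,\qquad\beta=\sqrt{1-\alpha^2}.
$$

Then $\alpha<0.85$ and $\frac12<\beta\le h-\lambda$, where the last bound follows from $\alpha+\beta\le\sqrt2$. Consequently,

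$$
1+2\sqrt2\,\lambda\le k<1.7,\qquad k\lambda<1/M,\qquad r\ge M-1/\beta>0 .
$$

**The mean of $S$.** Since $u-1=\alpha-\lambda-\Delta$, we have $r=M-\beta-k(\lambda+\Delta)$. The choice $\eta=\frac1{M-\beta}+k\Delta$ gives $r+\eta\ge M-\beta$, so $\eta(r+\eta)\ge1$. Also $\beta(\alpha+\lambda)\le(h-\lambda)(h+2\lambda)\le\frac9{16}$. By (4),

$$
\begin{aligned}
(M-\beta)\big(\alpha\,\mathbb E[S\mid A]-(u-1)\big)
&\ge\frac u3-\beta(\alpha+\lambda)+(M-\beta)\beta^2\Delta\\
&\ge\frac u3-\frac9{16}+\frac34\Delta\ \ge\ 0.006+0.4\Delta .
\end{aligned} \tag{5}
$$

**The mean of $U$.** We have

$$
r+k=M+k(u-1)-\frac\beta{1+\alpha}\ \ge\ M+u-\sqrt2\ \ge\ 0.89M .
$$

With $k\ge1+2\sqrt2\,\lambda$, this gives $k(r+k)\ge M+1.8u-\sqrt2$. Using (4), $1-\tanh s\le2e^{-2s}$ and $M\ge4$, we get

$$
(M-\beta)\big(\mathbb E[U\mid A]-(u-1)\big)\le2Me^{4+2\sqrt2-2M-3.6u}\le2.5\,e^{-3.6u}. \tag{6}
$$

The last expression in (6) is convex in $u$, and the last expression in (5) is affine in $u$. The former is smaller at both endpoints: it is below $0.07$ at $u=1$ and below $0.006$ at $u=1+h$. Hence $\alpha\,\mathbb E[S\mid A]\ge\mathbb E[U\mid A]\ge u-1>0$. By (3), $a\le h+\lambda$ and $b\ge\beta>1/2$.

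**The norm.** From $u\le2|m|$ we get $\sqrt d\le\frac2{3\lambda}\le\frac2{3(a-h)}$. Since $a^2-h^2=h^2-b^2$,

$$
(h-b)\sqrt d\le\frac{2(h-b)}{3(a-h)}=\frac{2(h+a)}{3(h+b)}<a .
$$

For the last step, $h<a<0.85$ implies $a^2b^2>1/5$, so

$$
3a(h+b)-2(h+a)=3ab+(3h-2)a-\sqrt2>1.34+0.08-\sqrt2>0 .
$$

Thus $a+b\sqrt d>\sqrt{d/2}$. ∎

### B.6. Proof of Theorem 2

Take $d$ large enough that $M=\mu\sqrt d\ge4$. Lemmas 5 and 7 apply to $\mathrm P(0,\mu)$. As in B.1, the non-robust weights of $\mathbf w^0$ are positive and the $\ell_\infty$-player wins round $0$.

The weight $w_1^0$ minimizes $F(s)=\mathbb E(1-s\xi-\sqrt{1-s^2}\,V)_+$ on $[-1,1]$, where $V\sim\mathcal N(M,1)$. Since $p>1/2$, we have $F(s)<F(-s)$ for $s>0$, and $F'(0)=-(2p-1)\Pr[V<1]<0$. So $w_1^0>0$, and $\mathbf w^1$ solves $\mathrm P(-\epsilon_\infty,-\mu)$.

In that problem $z_1<0$ always, so a positive first weight is worse than its negative. Hence $w_1^1\le0$. In the notation of B.4, we may take $U=\epsilon_\infty-\xi$. Then $U\ge\kappa:=\epsilon_\infty-1>h$, and $U=\kappa$ with probability $p$. By (2), it suffices to show that $\|\mathbf w^1\|_1<\sqrt{d/2}$.

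If $\kappa\ge1$, then $L(1,0)=0$, whereas $L(a',b')>0$ whenever $b'>0$. So $\|\mathbf w^1\|_1=1$, and every $d\ge16$ works.

If $\kappa<1$, put $\tau_0=\sqrt{1-\kappa^2}<h$ and fix $b_1\in(\tau_0,h)$. On the compact arc of unit vectors with $b'\ge b_1$, Cauchy–Schwarz gives $a'\kappa+b'\tau_0<1$. So $(1-a'\kappa)/b'$ has a minimum $\tau_1>\tau_0$ on this arc, and $\tau_1$ does not depend on $d$. With $\psi(s)=\mathbb E(Z-s)_+=\int_s^\infty\Pr[Z>v]\,dv$, we have

$$
L(a',b')\ge p\,b_1\,\psi(M-\tau_1)\ \text{ on the arc},\qquad
L(\kappa,\tau_0)\le\tau_0\,\psi(M-\tau_0).
$$

Integrating Lemma 6(i) shows that $\psi(M-\tau_0)/\psi(M-\tau_1)\to0$ as $d\to\infty$. For large $d$, the minimizer therefore lies off the arc, and $\|\mathbf w^1\|_1\le1+b_1\sqrt d<\sqrt{d/2}$. ∎

### B.7. Proof of Theorem 4

By Lemma 5 and induction, the non-robust weights of $\mathbf w^t$ have a common sign $s_t\in\{-1,0,1\}$, and $\mathbf w^{t+1}$ solves

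$$
\mathrm P\big(-\epsilon_\infty\operatorname{sign}(w_1^t),\ \mu-\epsilon_\infty s_t\big).
$$

The second parameter is never zero, and it has sign $-s_t$ when $s_t\ne0$. This gives $w_i^tw_i^{t+1}\le0$ for $i\ge2$.

Any limit of $(\mathbf w^t)$ must therefore be $(\sigma,0,\dots,0)$ with $\sigma=\pm1$. Only finitely many problems occur, so by continuity this limit solves $\mathrm P(-\sigma\epsilon_\infty,m)$ for some $m\ne0$. For that problem, $U=\sigma\xi-\epsilon_\infty<1$ always. Dominated convergence then gives

$$
\frac{d}{ds}\,\mathbb E\big(1-\sqrt{1-s^2}\,U-sV\big)_+\Big|_{s=0}=-\mathbb EV=-|m|\sqrt d<0,
$$

which contradicts minimality. ∎
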